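# Super-resolution of Point Source Images Via Non-convex $L_1$ Based Penalties Is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of point sources on an $N\times N$ grid from a square of low frequency Fourier coefficients. Algorithms for the capped $L_1$ ($CL_1$) and $L_{1-2}$ penalties are known to have local guarantees. We show that no polynomial-time algorithm makes these guarantees global unless P = NP, although the sensing matrix is the standard one and the super-resolution factor is bounded. First, at every fixed fraction of the Rayleigh length below one, it is NP-hard to find the sparsest solution, or to minimize $CL_1$ with an exponentially small cap. This holds for exact data from positive images that have this separation and bounded dynamic range. Unless NP = RP, recovery remains intractable when the image is the unique minimizer. Second, it is NP-hard to approximate the optimal value of $L_{1-2}$ within $1/(3N)$, for data from signed, not necessarily separated, images with entries in $\{0,\pm1,\pm2\}$. The second result tolerates noise of inverse polynomial size.

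**Keywords** Super-Resolution · Rayleigh Length · Capped $L_1$ · $L_{1-2}$ · NP-hardness

## 1 Introduction

Super-resolution seeks the fine details of an image from its low frequencies. For a real image $x$ on the periodic grid $\mathbb Z_N^2$, the data are

$$b_k=(Ax)_k=\frac1N\sum_{p\in\mathbb Z_N^2}x_pe^{-2\pi i k\cdot p/N},\qquad |k_1|,|k_2|\le f_c. \tag{1}$$

With $n=2f_c+1$, there are $n^2$ measurements, and the super-resolution factor is $\mathrm{SRF}=N/n$. The Rayleigh length is $N/f_c$ pixels.

**Definition 1** The minimum separation MS of $x$ is the least wrap-around $L_\infty$ distance, in pixels, between two points of its support. The minimum separation factor is $\mathrm{MSF}=\mathrm{MS}\cdot f_c/N$.

For large $f_c$, $L_1$ minimization is exact when $\mathrm{MSF}\ge2.38$ [2], a constant lowered to $1.68$ in [18]. To treat closer sources, Lou, Yin and Xin [11] considered

$$\min R(x)\quad\text{s.t.}\quad Ax=b \tag{2}$$

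and

$$\min\ \lambda R(x)+\tfrac12\|Ax-b\|_2^2, \tag{3}$$

with the penalties

$$R_{CL_1}(x)=\sum_p\min\{|x_p|,\alpha\},\qquad R_{L_{1-2}}(x)=\|x\|_1-\|x\|_2 .$$

They proved stationarity and sparsity properties of local solutions. In their experiments both penalties outperform $L_1$, on signals and on positive images, also below the Rayleigh length. We ask whether some efficient algorithm can turn these local results into global ones.

Sparse minimization is NP-hard for general matrices [13], and so is its $L_p$ relaxation [4]. Closest to our work, Ouyang and Yates [14] proved NP-hardness for $L_{1-2}$ by writing a Partition instance into the matrix. These reductions do not apply to (1), where the matrix depends only on $N$ and $f_c$. Hardness of Reed–Solomon decoding [6, 7] concerns Vandermonde matrices whose nodes are chosen by the reduction; see also [19]. Alpers and Gritzmann [1] proved hardness of a super-resolution problem in discrete tomography, with row, column and block sums as data. The lower bounds for Fourier data in [3, 12] concern sensitivity to noise, not computation. We know of no earlier hardness result for $L_{1-2}$ with the matrix (1), or for separated positive images.

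### 1.1 Our contributions

Let $\zeta=e^{2\pi i/N}$. Exact data are given as elements of $\mathbb Q(\zeta)$ with polynomially many bits. Our first result shows that the Rayleigh length is a computational barrier in two dimensions.

**Theorem 1** *Fix an even $S\ge4$ and $\delta>0$. There are a constant $C_S$ and a polynomial-time algorithm that maps a Boolean circuit to $f_c$, $N=S(f_c+1)$, exact data $b$, an integer $K\le N^{1+\delta}$ and a rational $\alpha>0$, with the following properties.*

*(a) Every sparsest real solution of $Ax=b$ has positive amplitudes in $[1/C_S,C_S]$ and $\mathrm{MSF}\ge1-3/S$.*

*(b) No solution has fewer than $K$ nonzeros. Those with exactly $K$ correspond bijectively to the satisfying assignments, and the assignment can be read from the support.*

*(c) The global minimizers of $CL_1$ with cap $\alpha$, in (2) or in (3) with any $0<\lambda\le1$, are exactly the sparsest solutions.*

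The cap has polynomially many bits but is exponentially small. Valiant and Vazirani [17] showed that NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula. Taking $S\ge3/(1-\mu)$ therefore gives the following consequence, which applies to every recovery method.

**Corollary 1** *Fix $\mu<1$. Unless NP = RP, no randomized polynomial-time algorithm recovers from exact data the support of every positive image with $\mathrm{MSF}\ge\mu$ that is the unique sparsest solution. This remains true when SRF and the dynamic range are bounded by suitable constants depending on $\mu$.*

Our second result treats $L_{1-2}$ and needs only polynomial precision.

**Theorem 2** *Fix an integer $S\ge4$ and $\delta>0$. Let $N=S(f_c+1)$ and $b=Ax^0$, where the given image $x^0$ has entries in $\{0,\pm1,\pm2\}$ and at most $N^{1+\delta}$ nonzeros. It is NP-hard to approximate the optimal value of (2) for $L_{1-2}$ within $1/(3N)$. The same holds for $1/\lambda$ times the optimal value of (3) with $\lambda=N^{-4}$, and for (2) with data perturbed by at most $N^{-3}$ in $L_2$ norm.*

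The images in Theorem 2 are signed and may have adjacent nonzero pixels. In both theorems $\mathrm{SRF}\approx S/2$, and the number of sources is far below the order $N^2$ number of measurements.

Section 2 reviews the null space of $A$. Sections 3 and 4 prove Theorems 1 and 2, and Section 5 concludes.

## 2 Review on null vectors

Throughout, $M=f_c+1$ and $N=SM$. We identify a coordinate $t$ with $u=\zeta^t$, and write $G_X(z)=\prod_{u\in X}(z-u)$.

The *1D data* of a real vector $w$ on $\mathbb Z_N$ are the sums $\sum_uw(u)u^k$ for $|k|\le f_c$. We call $w$ *null* if they all vanish. A nonzero vector that annihilates $j$ consecutive powers of $u$ has more than $j$ nonzeros, by the Vandermonde determinant. In particular, a nonzero null vector has at least $2M$ nonzeros.

On a set $X$ of exactly $2M$ points, the null vectors form a line, spanned by a real multiple of $u^{f_c}/G_X'(u)$. Its signs alternate around the circle. Otherwise it would have at most $2f_c$ sign changes, and a real trigonometric polynomial of degree at most $f_c$ would match all its signs.

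An image $h$ satisfies $Ah=0$ if and only if

$$\sum_{u,v}h(u,v)(uv)^{-f_c}P(u,v)=0 \tag{4}$$

for all polynomials $P$ of degree at most $2f_c$ in each variable. A null vector placed on a single row or column thus lies in $\ker A$. Both reductions use rows and columns as variables that interact where they cross.

## 3 Capped $L_1$ below the Rayleigh length

### 3.1 Lines with two states

Choose $m$ *lines*, each a row or a column, with at least one of each kind. Place them at distinct coordinates among $L,2L,\dots,mL$, where $L=2mS^2$. Take $M\ge\max\{100S^2m^3,m^{1/\delta}\}$.

On each line start with the $2M$ points $p_j=jS/2$. Near every crossing, measure positions and indices from that crossing and move the points to

$$p_j=\begin{cases}jS/2-(S-|j|)_+,& j\le0,\\ jS/2+(S-j)_+,& j\ge1.\end{cases} \tag{5}$$

Only the window $|j|<S$ is affected, and all points are now at least $S$ pixels from the crossing. At each crossing we may also *mark* the line in one of two ways. Mark $T$ resets $p_0=0$, and mark $Z$ resets $p_1=0$.

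The points remain strictly increasing, and $p_{j+2}-p_j\ge S-2$. Let $T$ and $Z$ be the sets of points with even and odd index. By Section 2, the null vector on $T\cup Z$ has the form $a_T-a_Z$, with $a_T>0$ on $T$ and $a_Z>0$ on $Z$. We normalize one entry to be $1$, so all entries lie in $\mathbb Q(\zeta)$. The two *states* $a_T,a_Z$ have the same 1D data, as do any two Szegő quadratures of one measure [9].

A *pure image* is a sum of one state from each line. All pure images have the same data $b$. Let $x^0$ be the one using $a_T$ on every line.

**Lemma 1** *Every pure image has $\mathrm{MS}\ge S-2$ and amplitudes in $[1/C_S,C_S]$.*

*Proof* Spikes of one line are at least $S-2$ apart, and parallel lines are at least $L$ apart. For a spike of a row and a spike of a column, either both are at the crossing, or one is at least $S$ pixels from the other line. This proves the separation.

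For the amplitudes, it suffices to show that $|G_{T\cup Z}'(u)|$ is comparable to $M$ on $T\cup Z$, with constants depending only on $S$. Write $G_{T\cup Z}=(z^{2M}-1)\prod_wQ_w$. Here $Q_w$ is the product, over a window $w$, of the new linear factors divided by the old ones.

At distance $r\ge S^2$ pixels from the center of $w$, we have $|Q_w|=\exp O(S^2/r)$. All windows except the nearest have $r\ge mS^2$, so together they contribute a factor $e^{O(1)}$. If the nearest also has $r\ge S^2$, we are done. Otherwise each of its $O(S)$ linear factors either vanishes at $u$ or has modulus comparable to $1/N$. Likewise $z^{2M}-1$ either has modulus comparable to $1$, or vanishes with derivative of modulus $2M$. The numerator and denominator of $Q_w$ have equally many factors, and $u$ is a simple zero of the whole product. Hence the derivative has order $N=SM$. ∎

### 3.2 Sparsest solutions

We first show that a line has no other economical state. The argument is in the spirit of Rédei's treatment of lacunary polynomials [15].

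**Lemma 2** *Consider a line with $c$ crossings. If $w$ has the same 1D data as $a_T$, then $\|w\|_0\ge M$. If moreover $\|w\|_0\le M+m^2$, then $w=a_T$, $w=a_Z$, or $\|w\|_0\ge M+5c$.*

*Proof* The first claim holds because $w-a_T$ is null. Let $X=\operatorname{supp}w$, and put

$$F_w(z)=\sum_u\frac{w(u)u^{-f_c}}{z-u}.$$

Vectors with equal data have transforms differing by $O(z^{-2M})$ at infinity. Therefore

$$F_w-F_{a_T}=\frac{B_T}{G_XG_T},\qquad F_w-F_{a_Z}=\frac{B_Z}{G_XG_Z},\qquad F_{a_T}-F_{a_Z}=\frac{\gamma}{G_TG_Z},$$

where $\gamma\ne0$ is constant and $B_T,B_Z$ are polynomials of degree at most $m^2$. It follows that

$$\gamma G_X=B_ZG_T-B_TG_Z. \tag{6}$$

Write $G_T=(z^M-1)U/U_0$ and $G_Z=(z^M+1)V/V_0$ in lowest terms. The polynomials $UV_0$ and $VU_0$ are coprime, since $T\cap Z=\emptyset$ and $z^M\pm1$ have no common root. They have the same degree $k$, which counts the points displaced out of their original residue class modulo $S$. By (5), $5c\le(2S-3)c\le k\le2Sc$.

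Set $P=B_ZUV_0$ and $Q=B_TVU_0$. Then (6) becomes

$$\gamma G_XU_0V_0=(z^M-1)P-(z^M+1)Q. \tag{7}$$

On the grid, $u^M$ takes only $S$ values. Since $|X|\ge M>S(m^2+k)$, some value $\omega$ is taken at more than $m^2+k$ points of $X$. The polynomial $(\omega-1)P-(\omega+1)Q$ vanishes at those points and has degree at most $m^2+k$. It is therefore zero.

If $\omega=1$, then $B_T=0$ and $w=a_T$. If $\omega=-1$, then $B_Z=0$ and $w=a_Z$. Otherwise $P$ and $Q$ are nonzero and proportional. Then $Q$ is divisible by both $UV_0$ and $VU_0$, so $\deg Q\ge2k$. The right side of (7) is a nonzero multiple of $(z^M-\omega)Q$. Comparing degrees gives $|X|+k\ge M+2k$. ∎

Next we exclude solutions that use pixels off the lines. No sign assumption is made.

**Lemma 3** *If $Ax=b$ and $\|x\|_0\le mM$, then $x=\sum_\ell w_\ell$, where $w_\ell$ is supported on line $\ell$ and has the same 1D data as the states of that line.*

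*Proof* The image $h=x-x^0$ lies in $\ker A$ and has at most $2mM$ nonzeros. Let $D=\lceil\sqrt{2mM}\rceil$, and consider one line, say the row $v=v_0$.

By counting coefficients, some nonzero $P(u,v)$ of degree at most $D$ in each variable vanishes on the support of $h$ outside this row. After dividing out powers of $v-v_0$, we may assume that $Q(u)=P(u,v_0)$ is not zero. Apply (4) to $u^jP$ for $0\le j\le2f_c-D$. It shows that $Q(u)h(u,v_0)$ either vanishes identically or has at least $2M-D$ nonzeros.

Thus $h$ has at most $D$, or at least $2M-D$, nonzeros on the row. Since $x^0$ has between $M$ and $M+m$ nonzeros there, $x$ has at least $M-D-m$. At least $M-D-2m$ of these are not crossings. Summing over the lines, $x$ has at most $m(D+2m)$ nonzeros off the lines.

Suppose $p$ is one of them. A product of factors $u-u_i$ and $v-v_i$ vanishes on every line and at all the other such points, but not at $p$. Its degree is at most $m+m(D+2m)\le2f_c$, contradicting (4). So $h$ is supported on the lines.

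Return to the row $v=v_0$, and let $Y$ be the set of its crossings. Apply (4) to

$$u^jG_Y(u)\prod_{\text{other rows}}(v-v_i).$$

The functional $P\mapsto\sum_{u\notin Y}h(u,v_0)u^{-f_c}P(u)$ then annihilates all multiples of $G_Y$ of degree at most $2f_c$. Hence it is a combination of evaluations on $Y$. Taking real parts, we obtain a null vector $h_\ell$ that agrees with $h$ on the row outside $Y$. Do the same for every line.

The remainder $h-\sum_\ell h_\ell$ lies in $\ker A$ and is supported on a product of two sets of size at most $m$. It vanishes by the Vandermonde determinant in each variable. Take $w_\ell=a_T+h_\ell$ on each line. ∎

**Lemma 4** *Every sparsest solution of $Ax=b$ is pure.*

*Proof* A sparsest solution $x$ has at most $\|x^0\|_0\le mM$ nonzeros, so Lemma 3 applies. Each $w_\ell$ has at least $M-m$ nonzeros outside the crossings, where it agrees with $x$. Consequently

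$$\|w_\ell\|_0\le mM-(m-1)(M-m)+m=M+m^2.$$

If some $w_\ell$ is not a state, Lemma 2 gives it at least $M+4c$ nonzeros outside its $c$ crossings. Replacing it by $a_T$ preserves the data. This saves at least $4c$ nonzeros outside the crossings and creates at most $c$ at the crossings, a contradiction. ∎

### 3.3 Proof of Theorem 1

We use one-in-three satisfiability [16]. Write $[a,b,c]$ for the clause that exactly one of three literals, on distinct variables, is true. A circuit of AND and NOT gates converts to such clauses as follows.

- The gate $c=a\wedge b$ becomes $[c,p,\neg a]$, $[c,p',\neg b]$, $[p,p',r]$.
- The requirement that the output $o$ is true becomes $[\neg o,w,w']$, $[w'',w,w']$, $[\neg o,w'',w]$.

The auxiliary variables are fresh and uniquely determined, so satisfying assignments are preserved bijectively.

Use one row for each variable, with state $T$ meaning true. Each column is described by a pair of lists of literals, $(\mathcal L_T\mid\mathcal L_Z)$. For a literal in $\mathcal L_T$ or $\mathcal L_Z$, consider the crossing of the column with the row of its variable. There we mark the column by $T$ or $Z$, respectively, and the row by the state making the literal true. No other marks are used.

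A pure image has $mM$ nonzeros, minus one for each crossing occupied by both of its lines. A column therefore saves one nonzero for each true literal in the list of its state.

For each clause $[l_1,l_2,l_3]$ use five columns:

$$(l_1\mid l_2,l_3),\quad(l_2\mid l_1,l_3),\quad(l_3\mid l_1,l_2),\quad\text{and two copies of }(\neg l_1,\neg l_2,\neg l_3\mid\emptyset).$$

If $0,1,2,3$ of the literals are true, the largest total savings of these columns are $6,7,6,6$, respectively. When exactly one is true, each column has a unique best state. With $J$ clauses, put $K=mM-7J$. Lemma 4 proves (b). Lemma 1 proves (a), since $(S-2)(M-1)/(SM)\ge1-3/S$.

It remains to choose $\alpha$. Let $X$ be a set of pixels that supports no real solution. It supports no complex solution either, as we could take the real part. The squared distance from $b$ to the span of the corresponding columns of $A$ is a quotient of two nonzero Gram determinants over $\mathbb Q(\zeta)$. Their denominators and Galois conjugates are bounded by $2^{\mathrm{poly}(N)}$. Taking field norms bounds the distance below by an explicit $d=2^{-\mathrm{poly}(N)}$, uniformly in $X$. Choose $\alpha\le1/C_S$ with

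$$\sqrt{2\alpha mM}+\alpha mM<d.$$

Let $K^*\le mM$ be the least sparsity of a solution. Sparsest solutions have penalty $\alpha K^*$. Suppose $x$ does at least as well in (2) or (3), and let $X=\{p:|x_p|\ge\alpha\}$. Then $|X|\le K^*$, the mass of $x$ outside $X$ is at most $\alpha K^*$, and $\|Ax-b\|_2\le\sqrt{2\alpha K^*}$. By the choice of $\alpha$, the set $X$ supports a solution, so $|X|=K^*$. The entries on $X$ already cost $\alpha K^*$. Hence $x$ vanishes outside $X$ and $Ax=b$. This proves (c). ∎

**Remarks:** Adding the constraint $x\ge0$ does not help, since all minimizers are positive. The optimal value of (2) is $\alpha K$ or at least $\alpha(K+1)$. Since $AA^*=I$, changing the data by $\alpha/(4N)$ in $L_2$ norm changes this value by at most $\alpha/4$. Its hardness therefore persists for data rounded to polynomially many digits.

## 4 $L_{1-2}$ minimization

We now let a dual certificate confine the solution to pairs of adjacent pixels. Such pairs are typical of $L_1$ solutions on fine grids [5]. In this section $M$ is even, and $C$ denotes constants depending only on $S$.

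### 4.1 A face of the $L_1$ solution set

Let $\Gamma=\{t:t\equiv0\text{ or }1\pmod S\}$, and define

$$q_1(t)=\frac{\cos(\pi(t-\frac12)/S)}{\cos(\pi/(2S))},\qquad q(s,t)=q_1(s)q_1(t).$$

The polynomial $q$ has degree $M/2$ in each variable. We have $|q|=1$ on $\Gamma^2$, and $|q|\le1-\kappa$ on the rest of the grid, where $\kappa=4\sin^2(\pi/(2S))$.

The null vectors on $\Gamma$ are the multiples of $\epsilon$, which equals $1$ at $t\equiv0$ and $-1$ at $t\equiv1$. Put $\sigma=q_1\epsilon$. Each of the sets $\Gamma^\pm=\{\sigma=\pm1\}$ has $M$ points.

Let $x^0=qy^0$, with $y^0\ge0$ supported on $\Gamma^2$. Since $A$ is a tensor product, the solutions of $Ax=Ax^0$ supported on $\Gamma^2$ are exactly $x=qy$ with

$$y(s,t)=y^0(s,t)+\sigma(s)\sigma(t)(r_t-c_s), \tag{8}$$

for arbitrary real numbers $r_t,c_s$.

We reduce from Clique [10], encoding edges by precedence constraints as in [8]. Take a graph with $\nu$ vertices and $e$ edges, and a target size $k\le\nu$. By adding a universal vertex if needed, assume $k$ is even. Put $m=\nu+e$, and take $M\ge C(m^5+m^{1/\delta})$.

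Assign a row in $\Gamma^+$ to each vertex and a column in $\Gamma^+$ to each edge. Call these lines *active*, and the other lines of $\Gamma^2$ *inactive*. Define $y^0$ as follows.

- Where two inactive lines meet, $y^0=0$.
- On an active row $t$, at inactive columns $s$, $y^0=0$ for $s\in\Gamma^+$ and $y^0=1$ for $s\in\Gamma^-$. Then raise $e-\deg t$ of the latter entries to $2$.
- On an active column $s$, at inactive rows $t$, $y^0=1$ for $t\in\Gamma^+$ and $y^0=0$ for $t\in\Gamma^-$. Then raise $(3k-4)/2$ of the latter entries to $1$.
- Where active lines meet, $y^0=0$ if the vertex belongs to the edge, and $y^0=1$ otherwise.

The image $x^0$ has at most $2mM\le N^{1+\delta}$ nonzeros.

Let the active variables range over $[0,1]$, and set the inactive ones to zero. Write $x(r,c)$ for the resulting solution and $\Phi(r,c)=\|x(r,c)\|_2^2$. All entries have modulus at most $2$. The only possible negative entries of $y$ are $r_t-c_s$, with $t$ a vertex of the edge $s$. Call a binary $(r,c)$ *admissible* if none of these is negative. Let $\Phi^*$ be the maximum of $\Phi$ over admissible points, and put $\Phi_0=\|x^0\|_2^2\ge M$.

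**Lemma 5** *For binary $(r,c)$, with $\rho=\sum r_t$ and $\gamma=\sum c_s$,*

$$\Phi(r,c)=\Phi_0+(3k-2\rho)\gamma. \tag{9}$$

*Moreover $\Phi^*\le\Phi_0+k^2(k-1)/2$, with equality if and only if the graph has a $k$-clique.*

*Proof* We compute the change from $(r,c)=0$, at first without the raised entries. Away from the active crossings, the rows contribute $-e\rho$ and the columns contribute $\nu\gamma$. The active crossings contribute

$$e\rho+\nu\gamma-2\rho\gamma+2\sum_t(e-\deg t)r_t-2(\nu-2)\gamma.$$

The raised entries add $-2\sum_t(e-\deg t)r_t+(3k-4)\gamma$. The total is (9).

At an admissible point, $\gamma$ counts some of the edges among $\rho$ chosen vertices. If $2\rho>3k$, then $(3k-2\rho)\gamma\le0$. Otherwise it is at most $g(\rho)=(3k-2\rho)\rho(\rho-1)/2$. Since $g(\rho+1)-g(\rho)=\rho(3k-3\rho-1)$, the unique maximum of $g$ on the nonnegative integers is $g(k)=k^2(k-1)/2$. Attaining it requires $k$ vertices with all edges between them. ∎

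### 4.2 Global minimizers

We must show that leaving this face does not pay. For any real $z$ with $Az=b$, define

$$\eta=|z|-qz\ge0,\qquad E=\sum_p\eta_p=\|z\|_1-\|x^0\|_1.$$

The last equality holds because the data determine $\langle q,z\rangle$.

**Lemma 6** *There are active variables $(\hat r,\hat c)$ in $[0,1]$ such that $\|z-x(\hat r,\hat c)\|_1\le CE\log^2M$.*

*Proof* The mass of $z$ outside $\Gamma^2$ is at most $E/\kappa$, and the negative mass of $qz$ on $\Gamma^2$ is at most $E/2$. We first move the outside mass onto $\Gamma^2$.

We have $G_\Gamma(v)=(v^M-1)(v^M-e^{2\pi i/S})$. Let $\ell_u$, $u\in\Gamma$, be the Lagrange polynomials of $\Gamma$, and set

$$\Pi\delta_v=\sum_{u\in\Gamma}\operatorname{Re}\big[(u/v)^{f_c}\ell_u(v)\big]\delta_u.$$

This map preserves 1D data and fixes vectors supported on $\Gamma$. Since $|\ell_u(v)|\le C/(M|u-v|)$ for $v\notin\Gamma$, its $L_1$ operator norm is at most $C\log M$.

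Thus $z'=(\Pi\otimes\Pi)z$ is a solution supported on $\Gamma^2$, with $\|z-z'\|_1\le CE\log^2M$. The array $y=qz'$ has the form (8), and its negative mass $\beta$ is at most $CE\log^2M$.

Choose an inactive row and an inactive column from each of $\Gamma^+$ and $\Gamma^-$. By (8), the four entries of $y$ where they meet sum to zero. Their total modulus is therefore twice their negative mass. Each inactive entry belongs to between $M^2/4$ and $M^2$ such quadruples. Summing gives

$$\sum_{s,t\text{ inactive}}|r_t-c_s|\le8\beta.$$

Some inactive row $t_0$ contributes at most $8\beta/M$ to this sum. Subtract $r_{t_0}$ from all variables, which does not change $y$. Then

$$\sum_{s\text{ inactive}}|c_s|\le8\beta/M,\qquad\sum_{t\text{ inactive}}|r_t|\le24\beta/M.$$

An active row has at least $M/2$ entries of the form $r_t-c_s$, and at least $M/2$ of the form $1-r_t+c_s$, with $s$ inactive. Hence $(M/2)\operatorname{dist}(r_t,[0,1])$ is at most the negative mass of that row plus $8\beta/M$. Active columns are treated in the same way.

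Now set the inactive variables to zero and project the active ones onto $[0,1]$. The total change in the variables is at most $C\beta/M$. Each variable affects $2M$ entries, so $y$ changes by at most $C\beta$ in $L_1$ norm. ∎

The next lemma controls solutions with very large entries.

**Lemma 7** *With $B=8S^2$, we have $\sum_p|z_p|(|z_p|-B)_+\le(BE+E^2)/2$.*

*Proof* Let $\varphi$ be the tensor product of two Fejér kernels of degree $M/2-1$, normalized by $\varphi(0)=1$. It is even, $0\le\varphi\le1$, and its sum over the grid is $4S^2$. Every translate of $\varphi$, and its product with $q$, has degree at most $f_c$ in each variable. Since $z$ and $x^0$ have the same data,

$$|\varphi*z|\le B,\qquad\varphi*|z|=\varphi*|x^0|+\varphi*\eta\le B+\varphi*\eta.$$

Also $2|z_p|\le(\varphi*|z|)(p)+|(\varphi*z)(p)|$. Therefore $(|z|-B)_+\le\frac12\varphi*\eta$. Multiplying by $|z|$ and summing,

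$$\sum_p|z_p|(|z_p|-B)_+\le\tfrac12\langle\varphi*|z|,\eta\rangle\le\tfrac12(B+E)E.\qquad∎$$

*Proof of Theorem 2* Take $(\hat r,\hat c)$ from Lemma 6, and round all its coordinates at one threshold, uniform in $(0,1)$. The resulting binary point has mean $(\hat r,\hat c)$. It is inadmissible with probability at most

$$\sum_{t\in s}(\hat c_s-\hat r_t)_+\le CE\log^2M,$$

where the sum is over incident pairs and equals the negative mass of $q\,x(\hat r,\hat c)$. By (9), every binary point has $\Phi\le\Phi^*+3m^2$. As $\Phi$ is convex, Jensen's inequality gives

$$\Phi(\hat r,\hat c)\le\Phi^*+Cm^2E\log^2M.$$

For $a\ge0$, write $a^2=a\min\{a,B\}+a(a-B)_+$. The first term is $2B$-Lipschitz and equals $a^2$ on $[0,2]$. Lemmas 6 and 7 now yield

$$\|z\|_2^2\le\Phi^*+Cm^2E\log^2M+\tfrac12E^2\le\big(\sqrt{\Phi^*}+\tfrac34E\big)^2.$$

The last step uses $Cm^2\log^2M\le\sqrt M\le\sqrt{\Phi^*}$, which holds by our choice of $M$. Thus every solution $z$ satisfies

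$$R_{L_{1-2}}(z)\ge\|x^0\|_1-\sqrt{\Phi^*}+E/4.$$

An admissible maximizer of $\Phi$ has $E=0$ and attains this bound. The optimal value of (2) is therefore exactly $\|x^0\|_1-\sqrt{\Phi^*}$.

Let $H=\Phi_0+k^2(k-1)/2$, so that $H\le9mM\le N^2/4$. By Lemma 5, $\Phi^*=H$ if there is a $k$-clique, and $\Phi^*\le H-1$ otherwise. The optimal values in the two cases differ by at least $1/(2\sqrt H)\ge1/N$. This proves the first assertion.

Finally, $R_{L_{1-2}}$ is $(N+1)$-Lipschitz in $L_2$ norm, and $AA^*=I$. Perturbing the data by $N^{-3}$, within the range of $A$ on real images, changes the optimal value of (2) by at most $(N+1)N^{-3}$. Similarly, $1/\lambda$ times the optimal value of (3) is within $\lambda(N+1)^2/2$ of that of (2). For $\lambda=N^{-4}$ both errors are $O(N^{-2})$, so the gap persists. ∎

## 5 Conclusions

We proved that both non-convex models of [11] are NP-hard to minimize for two-dimensional low-pass data at a bounded super-resolution factor. For $CL_1$ with an exponentially small cap, and for sparsest recovery, hardness holds for positive images at every fixed fraction of the Rayleigh length below one. For $L_{1-2}$ it holds for signed images with small integer amplitudes, at polynomial precision. These are worst-case results and are consistent with the success rates observed in [11] on random images.

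Our proofs do not cover $CL_1$ with a constant cap, $L_{1-2}$ restricted to separated images, or one-dimensional signals. They also leave undetermined how far above $\mathrm{MSF}=1$ efficient recovery of positive images begins.
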